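\documentclass[aps,pre,amsmath,amsfonts,amssymb,11pt,nofootinbib]{revtex4}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{conj}{Conjecture}

\def\E{\mathbb E}
\def\Av{\mathop{\rm Av}\nolimits}
\def\cA{{\cal A}}
\def\cH{{\cal H}}
\def\Sb{{\sf S}}
\def\Ub{{\sf U}}
\def\Fb{{\sf F}}
\def\Tree{{\mathbb T}}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\tX{\widetilde X}
\def\pf{\noindent{\bf Proof:} }
\def\qd{\hfill$\Box$\vspace{0.3cm}}

\begin{document}

\title{Counting pure states by reconstruction on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider a spin system on a large sparse graph with few short cycles. The cavity method postulates that its Gibbs measure is a mixture of pure states, each weighted by the exponential of its Bethe free entropy, and it predicts how many states there are.

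We prove this postulate, for pure states defined by the decay of point-to-set correlations around a typical vertex. The result holds on arbitrary locally tree-like graphs and at any positive temperature, with no assumption of replica symmetry. Two configurations are put in the same state when they give the same answer to the reconstruction problem around each vertex. Every other decomposition into pure states refines this one, up to a sub-extensive entropy.

We then count the states in the paramagnetic phase. On $n$ vertices there are $\exp\{n\Sigma+o(n)\}$ of them, where $\Sigma$ is the complexity functional of M\'ezard and Montanari, evaluated at the limit of the reconstruction recursion. This covers antiferromagnetic Potts models and proper colorings of random graphs, with any number of colors, up to condensation.
\end{abstract}

\maketitle

\section{Introduction}

Consider a uniformly random proper $q$-coloring of a sparse random graph on $n$ vertices. Pick a vertex, reveal the colors at distance $\ell$ from it, and compute the conditional distribution of its own color. The graph is locally a tree, so this is an instance of the reconstruction problem. At small degree the answer becomes uniform as $\ell$ grows. At larger degree it has a limit which depends on the coloring. Asking the same question at every vertex attaches a field of $n$ distributions to each coloring. How many different fields occur, and how many colorings share each of them?

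The cavity method \cite{MP01} proposes an answer. It assumes that the Gibbs measure splits into pure states, that each state is an approximate fixed point of belief propagation, and that the partition function of a state is the exponential of its Bethe free entropy. These assumptions are spelled out in \cite[Ch.~19]{MM09}, and all `one-step replica symmetry breaking' (1RSB) computations rest on them.

M\'ezard and Montanari \cite{MM06} proved that the 1RSB equation with Parisi parameter $m=1$ has a non-trivial solution exactly when reconstruction is possible. They also studied a functional $\Sigma(Q)$, the complexity, which is stationary at these solutions. Let $Q^{(\infty)}$ be the solution selected by reconstruction. It is predicted that, between the reconstruction and condensation thresholds, the Gibbs measure is carried by about $\exp\{n\Sigma(Q^{(\infty)})\}$ states \cite{KMRSZ,ZK,MRS,DM}. In \cite{MM06} the complexity is a device for bounding thresholds. That paper asks what it means in terms of reconstruction, and whether reconstruction can give a mathematical basis to the theory of glasses on random graphs.

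Rigorous counts are known when the states can be described through frozen variables. This is the case for XORSAT \cite{IKKM} and for regular NAE-SAT with long clauses \cite{SSZ}. For colorings with $q$ large, Achlioptas and Coja-Oghlan \cite{ACO} showed that there are exponentially many clusters. Bapst et al.\ \cite{BCHRV} computed the cluster size for $q$ large and average degree within a bounded distance of condensation, which is the result closest to ours. These methods do not reach small $q$, or states without a rigid core.

The general results available do not detect the states in question. Coja-Oghlan and Perkins \cite{COP} split Gibbs measures into a few `Bethe states' with weak two-point correlations, but below condensation one such piece is enough. The condensation threshold is known \cite{CKPZ}, and there is now a M\'ezard--Parisi formula for diluted Potts models \cite{Pan}, but the free energy is analytic across a purely dynamical transition.

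In this paper we prove both the postulate on the weights and the formula for the number of states. Theorem \ref{thm:states} constructs a decomposition into pure states on any locally tree-like sequence of graphs, shows that the weights are given by the Bethe formula, and shows that the decomposition is the coarsest possible. It needs no randomness in the graph and applies equally in a condensed phase. Theorem \ref{thm:count} evaluates the number of states when the measure is locally a broadcast process. Purity is understood throughout as correlation decay, in an averaged form of the first definition proposed in \cite{MRS}. We make no claim about free energy barriers between states.

The main step is to compute the entropy of a measure knowing only that, locally, it is an inhomogeneous broadcast process for which reconstruction fails. Such a hypothesis is known to control marginals \cite{DM}. To control entropies, earlier arguments use correlation decay along a whole interpolation path \cite{DMS}, or strong spatial mixing \cite{AP}. Revealing the spins one at a time is of no use here, since pinning can make reconstruction possible \cite{HLM}. We cut the edges instead, which can only make reconstruction harder, and repair the configuration near each cut. To undo the cuts we work on covers of the graph. The link between covers and the Bethe entropy is due to Vontobel \cite{Von} (see also \cite{Bow}), and redrawing blocks to gain entropy is a classical device \cite{Geo}.

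The paper is organized as follows. Section \ref{sec:def} contains the definitions and the general theorem. Section \ref{sec:bethe} shows that the Bethe entropy is exact in the absence of reconstruction, and Section \ref{sec:dec} uses this to build the decomposition. In Section \ref{sec:count} we count the states and treat the Potts antiferromagnet. Sections \ref{sec:glass} and \ref{sec:gen} discuss the meaning of the results and their extension to factor graphs. Section \ref{sec:open} lists open problems. A standard first moment argument is recalled in the Appendix.

\section{Pure states and their weights}\label{sec:def}

\subsection{Definitions}

We consider a sequence of simple graphs $G=(V,E)$ with $|V|=n\to\infty$, and drop $n$ from the notation. The degree of $v$ is $d_v$, the ball of radius $r$ around it is $B(v,r)$, and $\partial B(v,r)$ is the set of vertices at distance exactly $r$. We write $\Av_v=n^{-1}\sum_v$. The marginal of a law $\nu$ on a set $U$ is $\nu_U$, and $\|\cdot\|$ is the total variation distance. Logarithms are natural.

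The sequence is {\em tree-like} if
\[
\lim_{\Delta\to\infty}\limsup_n\ \Av_v\, d_v{\bf 1}\{d_v>\Delta\}=0
\]
and if, for every $r$, the ball $B(v,r)$ is a tree for all but $o(n)$ vertices. The first condition says that a small fraction of the vertices touches few edges. By iteration, a small set has a small $r$-neighborhood, and the sizes $|B(v,r)|$ are tight. We use these facts without further comment.

Spins take values in $\{1,\dots,q\}$, and $X$ is a sample from
\begin{equation}\label{eq:mu}
\mu(x)=\frac1Z\prod_{v\in V}w_v(x_v)\prod_{uv\in E}w_{uv}(x_u,x_v)\,.
\end{equation}
The weights are non-negative and uniformly bounded, but otherwise arbitrary, and $Z>0$. For a set $A$ of configurations we put $Z(A)=Z\mu(A)$ and $\mu^A=\mu(\,\cdot\,|A)$. Let $Z_t$ be the partition function obtained by replacing each weight $w$ by $\max(w,t)$. The model is {\em stable} if
\begin{equation}\label{eq:stable}
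\lim_{t\downarrow0}\limsup_n\frac1n\log\frac{Z_t}{Z}=0\,.
\end{equation}
This is automatic at positive temperature, that is, when the weights are bounded away from zero. It also holds for colorings below condensation, as shown in the Appendix.

{\em Purity.} For a law $\nu$ on configurations and $r<\ell$, let
\begin{equation}
C_{r,\ell}(\nu)=\Av_v\big\|\nu_{B(v,r)\cup\partial B(v,\ell)}-\nu_{B(v,r)}\otimes\nu_{\partial B(v,\ell)}\big\|\,.
\end{equation}
Given a partition $\cA$ of the configurations, $A$ denotes the piece containing $X$, and $H(\cA)$ is the entropy of this random piece. A sequence of partitions is {\em pure} if
\begin{equation}\label{eq:pure}
\lim_{\ell\to\infty}\limsup_n\ \E\, C_{r,\ell}(\mu^A)=0\qquad\mbox{for every } r\,.
\end{equation}
This is the finite graph analogue of tail triviality. The partition into single configurations is pure, so the problem is to find the coarsest pure partition.

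{\em Bethe free entropy.} A system of {\em local marginals} $b$ consists of laws $b_v$ on single spins and laws $b_{uv}$, $uv\in E$, on pairs, such that $b_{uv}$ has marginals $b_u$ and $b_v$. Its Bethe entropy and free entropy are
\begin{equation}\label{eq:bethe}
\Sb(b)=\sum_{e\in E}H(b_e)+\sum_{v\in V}(1-d_v)H(b_v)\,,\qquad \Fb(b)=\Sb(b)+\Ub(b)\,,
\end{equation}
where $\Ub(b)=\sum_v\E_{b_v}\log w_v+\sum_e\E_{b_e}\log w_e$. We write $b^A$ for the vertex and edge marginals of $\mu^A$.

{\em Reconstruction posteriors.} For $r<\ell$, let $\eta_v^{r,\ell}(x)$ be the conditional law under $\mu$ of the spins in $B(v,r)$, given that those on $\partial B(v,\ell)$ agree with $x$. Here and below, a conditional law given an event of probability zero is chosen arbitrarily. By the Markov property, $\eta_v^{r,\ell}(X)$ is also the conditional law given all spins outside $B(v,\ell-1)$. It is therefore a backward martingale in $\ell$.

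We call the model {\em convergent} if $\Av_v\E|\eta_v^{r,\ell}(X)|_2^2$ has a limit for all $r<\ell$, where $|\cdot|_2$ is the Euclidean norm. Every sequence of models has a convergent subsequence. The limits decrease with $\ell$, and martingale increments are orthogonal. Hence, for a convergent tree-like model,
\begin{equation}\label{eq:omega}
\omega_r(\ell)\equiv\sup_{\ell'>\ell}\ \limsup_n\ \Av_v\E\big\|\eta_v^{r,\ell}(X)-\eta_v^{r,\ell'}(X)\big\|\longrightarrow0\qquad\mbox{as }\ell\to\infty\,.
\end{equation}

\subsection{The decomposition}

\begin{thm}\label{thm:states}
Every stable and convergent model on a tree-like sequence of graphs has a pure sequence of partitions $\cA$ with the following properties.
\begin{itemize}
\item[(a)] The state of $X$ is read off by reconstruction. For every $r$,
\begin{equation}\label{eq:a}
\lim_{\ell\to\infty}\limsup_n\ \Av_v\E\big\|\mu^A_{B(v,r)}-\eta_v^{r,\ell}(X)\big\|=0\,.
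\end{equation}
\item[(b)] The weights are given by the Bethe formula:
\begin{equation}\label{eq:b}
\E\,\big|\log Z(A)-\Fb(b^A)\big|=o(n)\,.
\end{equation}
\item[(c)] Every pure sequence of partitions $\cA'$ satisfies $H(\cA|\cA')=o(n)$.
\end{itemize}
\end{thm}

By (b) and (c), the least entropy of a pure decomposition is
\begin{equation}\label{eq:least}
H(\cA)=\log Z-\E\,\Fb(b^A)+o(n)\,,
\end{equation}
and any decomposition attaining it agrees with $\cA$ up to conditional entropies $o(n)$. Also $H(\cA|\cA')=\E\log[\mu(A')/\mu(A\cap A')]$. So (c) implies that
\begin{equation}\label{eq:smaller}
\mu(A')\le e^{o(n)}\mu(A)\qquad\mbox{with probability tending to one.}
\end{equation}

\section{The Bethe entropy of an extremal state}\label{sec:bethe}

\subsection{The general statement}

Local marginals $b$ define a broadcast process on each subtree $T$ of $G$. Draw the spin of one vertex $v$ from $b_v$, and transmit it outwards, using the channel $b_{uu'}(x,y)/b_u(x)$ on the edge $u\to u'$. The resulting law $b_T$ does not depend on $v$, is continuous in $b$, and is consistent under restriction to subtrees. Reconstruction for this process is measured by
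\begin{equation}
\theta_v=\theta_v(b,r)=\big\|b_{\{v\}\cup\partial B(v,r)}-b_v\otimes b_{\partial B(v,r)}\big\|\,,
\end{equation}
where the laws on the right are marginals of $b_{B(v,r)}$. Any such distance is set to $1$ when the ball is not a tree.

In the next definitions $b$ and $\nu$ may be random. We say that $b$ is {\em extremal} if $\lim_r\limsup_n\E\Av_v\theta_v(b,r)=0$. A law $\nu$ on configurations {\em realizes} $b$ if $\E\Av_v\|\nu_{B(v,R)}-b_{B(v,R)}\|\to0$ for every $R$.

\begin{propo}\label{prop:bethe}
Let $b$ be extremal on a tree-like sequence of graphs.
\begin{itemize}
\item[(i)] If $\nu$ realizes $b$, then $\E\,(H(\nu)-\Sb(b))_+=o(n)$.
\item[(ii)] There is a law $\widetilde\nu$, determined by $b$, which realizes $b$ and satisfies $\E\,(\Sb(b)-H(\widetilde\nu))_+=o(n)$.
\end{itemize}
\end{propo}

This follows from two statements about a single graph. Let $h(\theta)$ be the binary entropy for $\theta\le1/2$, and $h(\theta)=\log2$ for $\theta\ge1/2$. This function is concave and non-decreasing.

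\begin{lemma}[Cutting]\label{lem:cut}
Given $q,\Delta,r\ge1$, there are an integer $R$ and a bounded function $f$, with $f(\eps)\to0$ as $\eps\to0$, such that the following holds. If $G$ has degrees at most $\Delta$ and girth larger than $2R+1$, then for all $b$ and $\nu$
\[
H(\nu)\le\Sb(b)+\sum_vd_v\,[h(\theta_v)+\theta_v\log q]+\sum_vf\big(\|\nu_{B(v,R)}-b_{B(v,R)}\|\big)\,.
\]
\end{lemma}

\begin{lemma}[Gluing]\label{lem:glue}
Given $\Delta,r\ge1$, there is an integer $g$ such that the following holds. If $G$ has degrees at most $\Delta$ and girth larger than $g$, then for every $b$ there is a law $\nu$ with
\[
H(\nu)\ge\Sb(b)-2\sum_vd_v\,h(\theta_v)\,,\qquad \|\nu_T-b_T\|\le\sum_{v\in T}d_v\theta_v
\]
for all subtrees $T$ of diameter at most $2r$.
\end{lemma}

\noindent{\bf Proof of Proposition \ref{prop:bethe}:}
Fix $\Delta$ and $r$. Delete the edges which touch a vertex of degree larger than $\Delta$, or which lie on a cycle of length at most $\max(g,2R+1)$. Their number is at most $(\alpha_\Delta+o(1))n$, where $\alpha_\Delta\to0$ as $\Delta\to\infty$. Each deletion changes $\Sb(b)$ by at most $\log q$, and no $\theta_v$ increases.

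Apply the two lemmas to the remaining graph and take expectations. Then let $n\to\infty$, $r\to\infty$ and $\Delta\to\infty$, in this order. All error terms, divided by $n$, vanish. For fixed $\ell$, so does the fraction of balls $B(v,\ell)$ affected by the deletions. This proves (i). For (ii), take the law given by Lemma \ref{lem:glue} along a diagonal sequence $\Delta_n,r_n$.
\qd

\subsection{Cutting edges}

A half-edge is a pair $(v,e)$ with $v$ an endpoint of $e$. To {\em cut} it is to replace the endpoint $v$ of $e$ by a new leaf $v^*$, with $b_{v^*}=b_v$.

Divide the half-edges into $J=J(\Delta,r)$ classes, so that distinct half-edges of one class sit at vertices more than $2r$ apart. Let $G_j$ be the graph in which classes $1,\dots,j$ have been cut. Thus $G_0=G$, while $G_J$ consists of $|E|$ isolated edges and $n$ isolated vertices. Each $G_j$ projects onto $G_{j-1}$ and onto $G$, bijectively on edges. Two distinct vertices with the same projection are at distance at least the girth of $G$, since a path between them projects to a closed trail.

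For a half-edge $(v,e)$ of class $j$, let $\Lambda$ be the ball of radius $r$ around $v$ in $G_{j-1}$. Let $\partial$ be its set of vertices at distance $r$ from $v$, and call $\Lambda\setminus\partial$ its interior. The balls of one class are disjoint. The cut splits $\Lambda$ into two {\em halves} $\Lambda'\ni v$ and $\Lambda''\ni v^*$, and splits $\partial$ into $\partial'$ and $\partial''$. Put
\[
I_\partial=I_b(X_{\partial'};X_{\partial''})\,,\qquad\theta=\|b_\partial-b_{\partial'}\otimes b_{\partial''}\|\,,
\]
where the subscript $b$ refers to the broadcast process.

Under $b_\Lambda$ the two halves are independent given $X_v$. Hence $H_b(\Lambda')+H_b(\Lambda'')-H_b(\Lambda)=H(b_v)$, and
\begin{equation}\label{eq:gain}
H_b(\Lambda'|\partial')+H_b(\Lambda''|\partial'')-H_b(\Lambda|\partial)=H(b_v)-I_\partial\,.
\end{equation}
Since $\partial'$ projects into $\partial B(v,r)$, data processing and Fano's bound on the difference of two entropies give
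\begin{equation}\label{eq:dp}
\theta\le\theta_v\,,\qquad I_\partial\le I_b(X_v;X_{\partial B(v,r)})\le h(\theta_v)+\theta_v\log q\,.
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem:cut}:}
Take $R=(2J+1)r$. We define laws $\nu^j$ on $G_j$, starting from $\nu^0=\nu$. Given a sample from $\nu^{j-1}$, keep the spins outside the interiors of the balls of class $j$. Redraw the interior of each half independently, from the broadcast law on that half conditioned on the spins of $\partial'$ or $\partial''$. The result has law $\nu^j$.

This operation creates no new local error. For $u\in V$, let $\eps_j(u,\rho)$ be the largest value of $\|\nu^j_T-b_T\|$ over subtrees $T$ of $G_j$ which project into $B(u,\rho)$. We claim that
\begin{equation}\label{eq:noerror}
\eps_j(u,\rho)\le\eps_{j-1}(u,\rho+2r)\qquad\mbox{whenever }\rho+2r\le R\,.
\end{equation}
Indeed, let $T^+$ be the union of $T$ and of the halves whose interior it meets. It is connected and projects into the tree $B(u,\rho+2r)$, so it is an isomorphic copy of a subtree of $G_{j-1}$. The old spins, copied to $T^+$, have a law within $\eps_{j-1}(u,\rho+2r)$ of $b_{T^+}$. Each redrawing is a Markov kernel which preserves $b_{T^+}$, and so cannot increase this distance. This proves (\ref{eq:noerror}). By iteration,
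\[
\eps_j(u,r)\le\eps_u\equiv\|\nu_{B(u,R)}-b_{B(u,R)}\|\qquad\mbox{for all }j\le J\,.
\]

Let $H_{\rm out}$ be the entropy of the spins kept in round $j$. By subadditivity, $H(\nu^{j-1})$ is at most $H_{\rm out}$ plus the sum over the balls of $H_{\nu^{j-1}}(\Lambda|\partial)$. On the other hand, $H(\nu^j)$ equals $H_{\rm out}$ plus the mean entropies of the redrawn interiors. Each of these local terms is a continuous function of $\nu^{j-1}_\Lambda$, a law on a set of bounded size which is within $\eps_v$ of $b_\Lambda$. By (\ref{eq:gain}),
\[
H(\nu^j)-H(\nu^{j-1})\ge\sum_{(v,e)\ {\rm of\ class}\ j}\big[H(b_v)-I_\partial-f_0(\eps_v)\big]\,,
\]
where $f_0$ is a modulus of continuity depending on $q,\Delta,r$.

Finally, subadditivity over the components of $G_J$ gives $H(\nu^J)\le\sum_eH(b_e)+\sum_vH(b_v)$, up to errors of the same form. Sum over $j$ and use (\ref{eq:bethe}) and (\ref{eq:dp}).
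\qd

\subsection{Gluing edges on a cover}

We now run the construction backwards. Before two halves are glued their boundaries are independent, whereas afterwards they should have law $b_\partial$. The discrepancy $\theta$ is small, but later rounds could amplify it by the volume of many balls. We avoid this by working with $M$ copies of the graph. A fraction $\theta$ of the halves is glued to a different copy, in such a way that the local statistics stay exact. The error is thus moved from the spins into the graph, where it does not grow.

\vspace{0.2cm}
\noindent{\bf Proof of Lemma \ref{lem:glue}:}
Take $M$ copies, or sheets, of each vertex and each edge of a partly cut graph. An uncut half-edge $(v,e)$ carries a permutation $\sigma$ of $\{1,\dots,M\}$, which attaches copy $i$ of $v$ to copy $\sigma(i)$ of $e$. Copy $i$ of a leaf $v^*$ belongs to copy $i$ of its edge. Every subtree $T$ then has $M$ disjoint lifts.

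A {\em colored cover} consists of these permutations and of a spin on every copy of every vertex. A random colored cover is {\em exact on} $T$ if the empirical distribution of the $M$ configurations on the lifts of $T$ tends to $b_T$ in probability. All limits in this proof are for $M\to\infty$ with $G$ fixed.

{\em The construction.} Start on $G_J$, with independent samples from $b_e$ and $b_v$ on all copies of all components. Glue the half-edges one at a time, in decreasing order of class.

To glue $(v,e)$, let $a_i$ and $a_i'$ be the spins on $\partial'$ and $\partial''$ in the lifts of the two halves through copy $i$ of $v$ and of $v^*$. Put $P=b_\partial$ and $\Pi=b_{\partial'}\otimes b_{\partial''}$, and proceed as follows.
\begin{itemize}
\item[1.] Retain each index $i$ independently with probability $\min\{1,P(a_i,a_i')/\Pi(a_i,a_i')\}$, where $0/0=0$. Set $\sigma(i)=i$ for retained indices, and call $N$ the set of the others.
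\item[2.] Among the tables of counts of $(a_i,a'_{\sigma(i)})_{i\in N}$ which a permutation of $N$ can produce, take one closest to $M(P-\Pi)_+$, breaking ties by a fixed rule. Choose $\sigma$ on $N$ uniformly among the permutations which produce it.
\item[3.] Identify copy $i$ of $v$ with copy $\sigma(i)$ of $v^*$. In each of the $M$ lifts of $\Lambda$, independently redraw the interior from $b_\Lambda$ conditioned on the spins of $\partial$.
\end{itemize}

The law of the colored cover is always invariant under a simultaneous relabeling of the sheets. Moreover, each gluing uses fresh randomness and involves only the lifts of $\Lambda$, and the balls of one class are disjoint. So the data above a vertex depend only on randomness located within distance $2rJ+1$ of it in the current graph. In particular, the data above two sets at distance more than $4rJ+4$ are independent.

{\em Exactness.} We show that, on reaching $G_j$, the cover is exact on all subtrees of diameter at most $D_j=4rj+2r$. This is clear for $j=J$.

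While class $j$ is being glued, call a subtree {\em closed} if it contains every ball or half of class $j$ whose interior it meets. For $g$ large, a subtree of diameter at most $D_{j-1}$ lies in a closed one of diameter at most $D_j$. It therefore suffices to show that a single gluing preserves exactness on closed subtrees of diameter at most $D_j$.

Let $T$ be such a subtree after the gluing of $(v,e)$. If $v\notin T$, nothing has changed above $T$. Otherwise $T$ comes from two closed subtrees $T'\supset\Lambda'$ and $T''\supset\Lambda''$. Let $y_i$ and $y_i'$ be the configurations on their lifts through copy $i$ of $v$ and of $v^*$. Before the gluing, $v$ and $v^*$ are at distance more than $g$. For $g$ large in terms of $r$ and $J$, the sequences $(y_i)$ and $(y_i')$ are thus independent. They are also exchangeable. Hence the pairs $(y_i,y_i')$ have limiting frequencies
\[
b_{T'}(y)\,b_{T''}(y')=\Pi(a,a')\,b_{T'}(y|a)\,b_{T''}(y'|a')\,.
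\]

For the retained pairs, the factor $\Pi$ in this formula is replaced by $\min(P,\Pi)$. For the others it is replaced by $(\Pi-P)_+$, so that $|N|/M\to\theta$. Since $P$ and $\Pi$ have the same two marginals, so do $(\Pi-P)_+$ and $(P-\Pi)_+$. The table in step 2 is therefore $M(P-\Pi)_++o(M)$.

The matching is uniform given the table. So the rematched pairs have frequencies given by the same formula, with $(P-\Pi)_+$ in place of $\Pi$. Altogether, the pairs $(y_i,y'_{\sigma(i)})$ have limiting frequencies
\[
P(a,a')\,b_{T'}(y|a)\,b_{T''}(y'|a')\,.
\]
By the Markov property, this law agrees with $b_T$ outside the interior of $\Lambda$. Step 3 then makes the cover exact on $T$.

{\em Entropy.} Let $\cH$ be the entropy of all the spins given all the permutations. Initially $\cH=M[\sum_eH(b_e)+\sum_vH(b_v)]$. Consider one gluing. Let $L$ denote the earlier permutations, and $O$ the spins which are not redrawn. By exactness and exchangeability, each lift of a half has asymptotically the broadcast law. Subadditivity and step 3 give, respectively,
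\begin{align*}
\cH_{\rm old}&\le H(O|L)+M\,[H_b(\Lambda'|\partial')+H_b(\Lambda''|\partial'')]+o(M)\,,\\
\cH_{\rm new}&=H(O|L,\sigma)+M\,H_b(\Lambda|\partial)+o(M)\,.
\end{align*}
By (\ref{eq:gain}),
\begin{equation}\label{eq:loss}
\cH_{\rm old}-\cH_{\rm new}\le M\,[H(b_v)-I_\partial]+I(O;\sigma|L)+o(M)\,.
\end{equation}

The mutual information is at most the mean relative entropy of the conditional law of $(N,\sigma)$, given $(O,L)$, with respect to any fixed law. We use the law which gives $(N,\sigma)$ the probability $[(M+1)\binom{M}{|N|}|N|!]^{-1}$. By Stirling's formula, the number of permutations allowed in step 2 is $|N|!\exp\{-|N|I_{\rm tab}+O(\log M)\}$, where $I_{\rm tab}$ is the mutual information of the normalized table. Consequently
\[
I(O;\sigma|L)\le M\,[h(\theta)+\theta I_+]+o(M)\,,
\]
where $I_+$ is the mutual information of the law $(P-\Pi)_+/\theta$. The term $\theta I_+$ is absent if $\theta=0$.

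Now $P$ is a mixture in which this law has weight $\theta$. If $\xi$ is the indicator of that component, then
\[
\theta I_+\le I(a;a'|\xi)\le I(a;a')+H(\xi)\le I_\partial+h(\theta)\,.
\]
So the loss (\ref{eq:loss}) is at most $M[H(b_v)+2h(\theta)]+o(M)$. Summing over the half-edges, we reach $G$ with
\[
\cH\ge M\Big[\Sb(b)-2\sum_vd_v\,h(\theta_v)\Big]-o(M)\,.
\]

{\em Back to one sheet.} Let $\nu^{(M)}$ be the law of the spins on the first copies of the vertices. By subadditivity and symmetry, $H(\nu^{(M)})\ge\cH/M$. If $T$ has diameter at most $2r$, its lift through the first copy of one of its vertices has limiting law $b_T$. This lift stays in the first sheet unless $\sigma(1)\ne1$ for some half-edge of $T$. That event has probability at most $\sum_{v\in T}d_v\theta_v+o(1)$. Any limit point of $\nu^{(M)}$ has the required properties.
\qd

\section{Construction of the pure states}\label{sec:dec}

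\subsection{Posteriors as labels}

In infinite volume, a Gibbs measure is decomposed by conditioning on the tail \cite{Geo}. We imitate this by conditioning on rounded posteriors. Describing a cluster by the messages that a reference configuration induces is also the starting point of the heuristic derivation in \cite[Sec.~4.3.3]{DM}.

Say that a random variable $W$, defined jointly with $X$, {\em determines the posteriors} if for every $r$
\[
\lim_{\ell\to\infty}\limsup_n\ \inf_{\widehat\eta}\ \Av_v\E\big\|\eta_v^{r,\ell}(X)-\widehat\eta_v(W)\big\|=0\,,
\]
the infimum being over all estimators. By the triangle inequality, the $\limsup$ at a given $\ell$ is then at most $\omega_r(\ell)$.

\begin{lemma}\label{lem:det}
The following variables determine the posteriors:
\begin{itemize}
\item[(i)] the spins outside a given family of disjoint, non-adjacent balls of radius at most $R$, for fixed $R$;
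\item[(ii)] the piece containing $X$ in a pure sequence of partitions.
\end{itemize}
\end{lemma}
\pf
(i) Let $U$ be the union of $B(v,\ell-1)$ and of the balls of the family which meet $\partial B(v,\ell)$. The outer boundary of $U$ avoids the family. So the conditional law $\widehat\eta_v$ of $X_{B(v,r)}$, given the spins outside $U$, is a function of $W$. With $\ell'=\ell+2R+1$ we have $B(v,\ell-1)\subset U\subset B(v,\ell'-1)$. Hence $\widehat\eta_v-\eta_v^{r,\ell'}$ is a conditional expectation of $\eta_v^{r,\ell}-\eta_v^{r,\ell'}$, and (\ref{eq:omega}) applies.

(ii) Let $X'$ be an independent sample from $\mu^A$, and let $\ell'>\ell$. The posterior $\eta_v^{r,\ell}$ depends on the spins in $B(v,\ell)$, and $\eta_v^{r,\ell'}$ on those in $\partial B(v,\ell')$. Therefore
\[
\Av_v\E\|\eta_v^{r,\ell}(X)-\eta_v^{r,\ell'}(X')\|\le\Av_v\E\|\eta_v^{r,\ell}(X)-\eta_v^{r,\ell'}(X)\|+\E\,C_{\ell,\ell'}(\mu^A)\,.
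\]
By convexity, the left side bounds the error of the estimator $\E[\eta_v^{r,\ell'}(X)|A]$. Let $n\to\infty$, then $\ell'\to\infty$, then $\ell\to\infty$.
\qd

\begin{lemma}\label{lem:label}
For each $j\ge1$ there are $\ell_j>j$ and a function $Y^j$ of $X$ such that:
\begin{itemize}
\item[(i)] for $n$ large and all but $n/j$ vertices $v$, $Y^j$ determines $\eta_v^{j,\ell_j}(X)$ within distance $1/j$;
\item[(ii)] $H(Y^j|W)\le n/j+o(n)$ for every $W$ which determines the posteriors.
\end{itemize}
\end{lemma}
\pf
Choose $K$ so that, for $n$ large, $|B(v,j)|\le K$ for all but $n/j$ vertices. For these vertices, round each coordinate of $\eta_v^{j,\ell_j}(X)$ down to the grid $s+(jq^K)^{-1}{\mathbb Z}$. Let $Y^j$ be the list of the rounded vectors. Then (i) holds, and each entry takes at most $K'$ values, with $K'$ independent of $\ell_j$ and $s$.

Pick $\eps>0$ with $h(2\eps)+2\eps\log K'\le1/j$. Pick $\tau>0$ such that, for a uniformly random shift $s$, a given vector has a coordinate within $\tau$ of the grid with probability at most $\eps$. Next choose $\ell_j$ with $\omega_j(\ell_j)<\eps\tau$. Finally fix a shift, depending on $n$, for which $\eta_v^{j,\ell_j}(X)$ has such a coordinate with probability at most $\eps$, on average over $v$.

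If $W$ determines the posteriors, it yields an estimator of $\eta_v^{j,\ell_j}(X)$ with mean error below $\eps\tau$ for $n$ large. Rounding it recovers the entry of $Y^j$ at $v$, except with average probability at most $2\eps$. Fano's inequality gives (ii).
\qd

The decomposition will be the partition into level sets of $Y^{j_n}$. A statement holds {\em for slow $j_n$} if there is a sequence $j_n^*\to\infty$ such that it holds whenever $j_n\to\infty$ and $j_n\le j_n^*$.

\subsection{The pieces are pure}

\begin{lemma}\label{lem:pure}
For slow $j_n$, the level sets of $Y^{j_n}$ form a pure sequence of partitions which satisfies (\ref{eq:a}).
\end{lemma}
\pf
Fix $r<\ell$ and $K$. Divide the vertices with $|B(v,2\ell)|\le K$ into $K$ classes, so that vertices in one class are more than $2\ell$ apart. For one class, let $W$ be the spins outside the balls $B(v,\ell-1)$. Given $W$ these balls are independent, and the law of each depends only on the spins of $\partial B(v,\ell)$. Summing over the class,
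\[
\sum_vI\big(X_{B(v,\ell-1)};Y^j\,\big|\,X_{\partial B(v,\ell)}\big)\le\sum_vI\big(X_{B(v,\ell-1)};Y^j\,\big|\,W\big)\le H(Y^j|W)\le\frac nj+o(n)\,,
\]
by Lemmas \ref{lem:det} and \ref{lem:label}.

Let $\zeta_v^j$ be the conditional law of $X_{B(v,r)}$ given $X_{\partial B(v,\ell)}$ and $Y^j$. Sum over the classes, apply Pinsker's inequality, and let $K\to\infty$ last. This gives
\[
\lim_{j\to\infty}\limsup_n\ \Av_v\E\|\zeta^j_v-\eta_v^{r,\ell}(X)\|=0\,.
\]

For $j\ge\ell$, the law $\eta_v^{r,\ell_j}$ is a marginal of $\eta_v^{j,\ell_j}$. By Lemma \ref{lem:label}(i), $\eta_v^{r,\ell}(X)$ is then within mean distance $\omega_r(\ell)+2/j+o(1)$ of a function $\widehat\eta_v$ of $Y^j$. For slow $j_n$, both $\eta_v^{r,\ell}(X)$ and $\zeta_v^{j_n}$ are thus within mean distance $\omega_r(\ell)+o(1)$ of $\widehat\eta_v$. By convexity, so is $\mu^A_{B(v,r)}=\E[\zeta_v^{j_n}|A]$.

Since $\E\,C_{r,\ell}(\mu^A)=\Av_v\E\|\zeta_v^{j_n}-\mu^A_{B(v,r)}\|$, the $\limsup$ in (\ref{eq:pure}) and the one in (\ref{eq:a}) are both at most $2\omega_r(\ell)$. A diagonal choice of $j_n^*$ serves all pairs $r<\ell$.
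\qd

\begin{lemma}\label{lem:real}
If a pure sequence of partitions satisfies (\ref{eq:a}), then $b^A$ is extremal and $\mu^A$ realizes it. Up to $o(n)$, the value of $\E\,\Sb(b^A)$ is the same for all such sequences.
\end{lemma}
\pf
When $B(v,\ell)$ is a tree, $\eta_v^{r,\ell}(X)$ is a product of vertex and edge factors on the tree $B(v,r)$. It is therefore the broadcast law of its own marginals. By (\ref{eq:a}), $\mu^A_{B(v,r)}$ is close to it for most $v$. The broadcast law on a tree of bounded size is uniformly continuous in the marginals, so $\mu^A$ realizes $b^A$.

It follows that $\E\Av_v\theta_v(b^A,\ell)=\E\,C_{0,\ell}(\mu^A)+o(1)$, and purity gives extremality. The last claim follows from (\ref{eq:a}) with $r=1$ and the continuity of the terms of (\ref{eq:bethe}).
\qd

\subsection{Weights and minimality}

\noindent{\bf Proof of Theorem \ref{thm:states}:}
Let $\cA^0$ be one sequence of partitions given by Lemma \ref{lem:pure}, and put $S_n=\E\,\Sb(b^{A^0})$. Apply Proposition \ref{prop:bethe}(ii) to $b^{A^0}$. Draw $\tX$ from the resulting law, independently of $X$ given $A^0$. Then $H(\tX|A^0)\ge S_n-o(n)$.

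Given $A^0$, the laws of $X$ and $\tX$ on a typical ball are asymptotically equal, because both realize $b^{A^0}$. By (\ref{eq:a}), $\eta_v^{r,\ell}(X)$ and $\eta_v^{r,\ell}(\tX)$ are then both close to $\mu^{A^0}_{B(v,r)}$. So $\tX$ determines the posteriors. For each fixed $j$, data processing and Lemma \ref{lem:label} give
\begin{equation}\label{eq:lowerH}
H(\tX)=H(\tX|A^0)+I(A^0;\tX)\ge S_n+I(Y^j;\tX)-o(n)\ge S_n+H(Y^j)-\frac nj-o(n)\,.
\end{equation}

Let $w(x)$ be the product of the weights in (\ref{eq:mu}), and $w_t(x)$ the product of the modified weights which define $Z_t$. The modified weights have bounded logarithms, so $\E\log w_t(\tX)=\E\log w_t(X)+o(n)$. By the Gibbs variational principle,
\[
\log Z_t\ge H(\tX)+\E\log w_t(\tX)\ge H(\tX)+\E\log w(X)-o(n)=H(\tX)+\log Z-H(X)-o(n)\,.
\]
Stability now gives $H(\tX)\le H(X)+o(n)$. Together with (\ref{eq:lowerH}), this shows that
\[
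H(X|Y^j)=H(X)-H(Y^j)\ge S_n-\frac nj-o(n)\qquad\mbox{for every } j\,.
\]

Let $\cA$ be the partition into level sets of $Y^{j_n}$, for slow $j_n$. It is pure and satisfies (a). By the last display and Lemma \ref{lem:real}, $\E\,H(\mu^A)\ge\E\,\Sb(b^A)-o(n)$. Proposition \ref{prop:bethe}(i) gives $\E\,(H(\mu^A)-\Sb(b^A))_+=o(n)$. Hence
\[
\E\,|H(\mu^A)-\Sb(b^A)|=o(n)\,.
\]
Since $\log Z(A)=H(\mu^A)+\Ub(b^A)$, this is (b). It also shows that
\begin{equation}\label{eq:HA}
H(Y^{j_n})=H(X)-S_n+o(n)\qquad\mbox{for all slow } j_n\,.
\end{equation}

Finally, let $\cA'$ be pure. Both $A$ and $A'$ determine the posteriors. So we can choose $j_n'\to\infty$ slowly enough that $Y=Y^{j_n'}$ satisfies (\ref{eq:HA}), $H(Y|\cA)=o(n)$ and $H(Y|\cA')=o(n)$. Then
\[
H(\cA|Y)=H(\cA)-H(Y)+H(Y|\cA)=o(n)\,,
\]
and $H(\cA|\cA')\le H(\cA|Y)+H(Y|\cA')=o(n)$. This is (c).
\qd

\section{The complexity}\label{sec:count}

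\subsection{General channels}

Let $\pi(y|x)$ be a channel which is reversible with respect to a positive distribution $p$, and put $\psi(x,y)=\pi(y|x)/p(y)$. The associated model has weights $w_v=p$ and $w_e=\psi$. With this normalization $Z=1$ on a tree, and the paramagnetic value of $n^{-1}\log Z$ is $0$.

Let $d$ be a random degree with mean $\bar d\in(0,\infty)$. Let $\Tree$ be the Galton--Watson tree whose root has $d$ children, while every other vertex has $k$ children with probability $(k+1)\,{\mathbb P}\{d=k+1\}/\bar d$. Run the broadcast process on $\Tree$, starting from $p$.

For the subtree above a child of the root, consider the conditional distribution of its first spin, given the subtree and the spins $\ell$ generations later. Let $Q^{(\ell)}$ be the law of this distribution. By martingale convergence it has a limit $Q^{(\infty)}$, which solves the 1RSB equation with $m=1$ \cite{MM06}. Define
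\[
z_{\rm e}=\sum_{x,y}\eta_1(x)\psi(x,y)\eta_2(y)\,,\qquad z_{\rm v}=\sum_xp(x)\prod_{i=1}^d\sum_y\psi(x,y)\eta_i(y)\,,
\]
and
\begin{equation}\label{eq:Sigma}
\Sigma(Q)=\frac{\bar d}{2}\int z_{\rm e}\log z_{\rm e}\;\de Q(\eta_1)\,\de Q(\eta_2)-\E_d\int z_{\rm v}\log z_{\rm v}\prod_{i=1}^d\de Q(\eta_i)\,.
\end{equation}
For uniform $p$ and constant degree, this is the complexity of \cite{MM06}.

We say that $\mu$ is {\em locally the broadcast process} if $|E|/n\to\bar d/2$ and, for every $R$, the empirical distribution of the colored balls $(B(v,R),X_{B(v,R)})$ converges in probability to the law of the colored ball around the root of $\Tree$.

\begin{thm}\label{thm:count}
Assume that the model is stable, that $\mu$ is locally the broadcast process, and that $n^{-1}\log Z\to\phi$. Then Theorem \ref{thm:states} applies, and
\begin{equation}\label{eq:count}
-\frac1n\log\mu(A)\longrightarrow\phi+\Sigma(Q^{(\infty)})\qquad\mbox{in probability.}
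\end{equation}
In particular, if $\phi=0$, all but $o(1)$ of the mass is carried by $\exp\{n\Sigma(Q^{(\infty)})+o(n)\}$ pure states, each of weight $\exp\{-n\Sigma(Q^{(\infty)})+o(n)\}$. In any other pure decomposition, at least $\exp\{n\Sigma(Q^{(\infty)})-o(n)\}$ pieces are needed to cover a fixed positive fraction of the mass.
\end{thm}
\pf
The graphs are tree-like, and the model is convergent because $\eta_v^{r,\ell}(X)$ is a function of a colored ball.

Write $\Fb(b)$ as a sum over the vertices of
\[
H(b_{\star v})+\E_{b_v}\log p+\frac12\sum_{e\ni v}\big[\E_{b_e}\log\psi-H(b_e)\big]\,,
\]
where $\star v$ is the star formed by the edges at $v$. On marginals supported by $\{\psi>0\}$, this term is continuous and bounded by a constant times $1+d_v$. By (\ref{eq:a}) we may replace $b^A$ in it by the marginals of $\eta_v^{1,\ell}(X)$. The mean error is $n\delta_\ell+o(n)$, with $\delta_\ell\to0$. After this replacement, the average over $v$ converges in probability to an expectation on $\Tree$.

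The same expectation computed with the unconditional marginals is zero: the entropy terms add up to $H(p)-\frac{\bar d}{2}\E\log\psi$, and the other terms to its opposite. Conditioning does not change the mean of those other terms, and it lowers each entropy by a mutual information. Therefore, in probability,
\begin{equation}\label{eq:Flimit}
\frac1n\Fb(b^A)\longrightarrow-\lim_{\ell\to\infty}\Big[I^{(\ell)}_{\star}-\frac{\bar d}{2}\,I^{(\ell)}_{\rm e}\Big]\,.
\end{equation}
Here $I_\star^{(\ell)}$ is the information which generation $\ell$ carries on the spins of the star at the root, given the tree. Similarly, $I_{\rm e}^{(\ell)}$ is the information it carries on the two spins of an edge at the root. Since we sum over these edges, the degree of the root is size-biased in $I_{\rm e}^{(\ell)}$, and the two sides of the edge are independent subtrees with the same law.

Both quantities follow from one identity. Suppose that observations $D_1,\dots,D_k$ are made through independent channels on spins $X_1,\dots,X_k$. Then
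\[
I(X_1,\dots,X_k;D_1,\dots,D_k)=\sum_iI(X_i;D_i)-{\rm KL}\big(P_{D_1\cdots D_k}\,\big\|\,P_{D_1}\otimes\dots\otimes P_{D_k}\big)\,.
\]
Take for $D_i$ the shape and the observed spins of the $i$-th subtree, and let $\eta_i$ be the law of $X_i$ given $D_i$. By Bayes' rule, the density of the joint law of the $D_i$ with respect to the product law is $z_{\rm v}$ for the star and $z_{\rm e}$ for the edge.

Let $I_\infty=\int{\rm KL}(\eta\|p)\,\de Q^{(\infty)}(\eta)$. The vertex integral lies between $0$ and $d\log q$, so dominated convergence gives
\[
I_\star^{(\ell)}\to\bar d\,I_\infty-\E_d\int z_{\rm v}\log z_{\rm v}\,,\qquad I_{\rm e}^{(\ell)}\to2I_\infty-\int z_{\rm e}\log z_{\rm e}\,,
\]
with integrals over independent samples from $Q^{(\infty)}$. The terms $I_\infty$ cancel, and the limit in (\ref{eq:Flimit}) is $-\Sigma(Q^{(\infty)})$.

Now (\ref{eq:count}) follows from (\ref{eq:b}), since $-\log\mu(A)=\log Z-\log Z(A)$. The statement on other decompositions follows from (\ref{eq:smaller}).
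\qd

\subsection{An application to the antiferromagnetic Potts channel}

Following \cite{MM06}, call a symmetric kernel {\em frustrated} if it is a constant minus a positive definite matrix. Antiferromagnetic Potts channels are examples, including the one which generates proper colorings. For these kernels the value of the partition function implies the other hypotheses.

\begin{coro}\label{coro:potts}
Let $\pi$ be frustrated and $p$ uniform. Let $G$ be a uniformly random regular graph of fixed degree, or the Erd\H{o}s--R\'enyi graph $G(n,c/n)$. Assume that $n^{-1}\log Z\to0$ in probability. Then there are sets of graphs of probability $1-o(1)$ such that Theorem \ref{thm:count} holds, with $\phi=0$, along every sequence taken from these sets.
\end{coro}

The proof is in the Appendix. The assumption says that the quenched and annealed free energies agree, which is what it means to be below condensation. For Potts antiferromagnets and colorings on $G(n,c/n)$, the condensation threshold was determined in \cite{CKPZ}. Corollary \ref{coro:potts} gives the number of pure states at every point below it, for every $q$. This includes the reconstruction threshold itself when it lies in that range.

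As an illustration, consider colorings of $G(n,c/n)$ with $c=aq\log q$, $1<a<2$, and $q$ large. This lies between the reconstruction threshold \cite{Sly} and condensation \cite{BCHRV}. The leaves determine the root with probability $1-o_q(1)$, so the entropy per vertex within a state is $o_q(\log q)$. The complexity is then $(1-a/2+o_q(1))\log q$. For small $q$, formula (\ref{eq:Sigma}) can be evaluated by population dynamics, as in \cite{MM06,ZK}.

\section{Relation to spin glass theory}\label{sec:glass}

Theorem \ref{thm:count} gives the complexity a meaning within the reconstruction problem. Solve that problem around every vertex of the graph, and record the answers to a slowly increasing precision. In the paramagnetic phase, $\Sigma(Q^{(\infty)})$ is the entropy per vertex of this record.

It also gives a role to the sign of the complexity. The left side of (\ref{eq:count}) is non-negative, so
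\[
\phi\ge-\Sigma(Q^{(\infty)})
\]
under the hypotheses of the theorem. Once $\Sigma(Q^{(\infty)})$ is negative, a stable model cannot be locally the broadcast process and also have the paramagnetic free energy, on any sequence of graphs.

Theorem \ref{thm:states} is the representation of $\mu$ as a mixture of extremal Bethe measures, with weights $e^{\Fb}/Z$, from which the cavity method starts. By (\ref{eq:a}), a typical state coincides on a typical ball with the Gibbs measure for some boundary condition, up to a small error. In this sense it solves the Bethe equations approximately. If $\mu$ itself has no point-to-set correlations, the trivial partition is pure, and (\ref{eq:least}) reduces to the replica symmetric formula for $\log Z$. This is the criterion suggested in the conclusion of \cite{MM06}.

Proposition \ref{prop:bethe} also applies to metastable states. At positive temperature, the largest Gibbs free entropy of a law realizing an extremal $b$ is $\Fb(b)+o(n)$, whether or not $b$ contributes to $\mu$. A solution of the Bethe equations thus has the weight which the cavity method assigns to it, provided that reconstruction fails for its own broadcast process.

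\section{Generalizations}\label{sec:gen}

The proofs do not need the same alphabet at every vertex, as long as the sizes are bounded. A model whose interactions involve a bounded number of spins is then a pairwise model on its factor graph. The spin of a function node $a$ is a tuple $y_a$ with weight $w_a(y_a)$, and the edge $(a,i)$ enforces $y_{a,i}=x_i$.

If the original weights are bounded away from zero, this model is stable. Indeed, for fixed $x$ and small $t$, the sum over $y_a$ in $Z_t$ exceeds the weight of the consistent tuple by a factor $1+O(t)$. Theorem \ref{thm:states} therefore applies to $k$-satisfiability and to diluted $p$-spin models with bounded couplings, at any density and any positive temperature.

The first step in the proof of Theorem \ref{thm:count} is equally general. If the weighted and colored balls converge in probability, then $\Fb(b^A)/n$ tends to the mean Bethe free entropy of the limit process conditioned on its tail. The limit need not be a broadcast process. By (\ref{eq:least}), the complexity is the difference between $n^{-1}\log Z$ and this quantity, which is computed on the tree alone.

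\section{Conclusion and open problems}\label{sec:open}

On locally tree-like graphs, reconstruction labels the pure states, the Bethe formula gives their weights, and in the paramagnetic phase the complexity counts them. Two parts of the cavity picture are not addressed here.

First, we have counted only the states which carry the Gibbs measure. The 1RSB equations with $m\ne1$ predict the number of states at other values of the free entropy. Proposition \ref{prop:bethe} gives the weights of such states, but we have not proved that they exist in the predicted number.

Second, our notion of purity is static, and it is averaged over the vertices. The authors of \cite{MRS} propose a uniform version, as well as a definition by conductance, and leave the equivalence of the two open. A natural dynamical counterpart of Theorem \ref{thm:count} is the following.

\begin{conj}
Under the hypotheses of Theorem \ref{thm:count}, assume that $\phi=0$ and $\psi>0$. Let $X(t)$ be the stationary Glauber dynamics, with each spin updated at rate one. Then $n^{-1}I(X(0);X(t))$ tends to $\Sigma(Q^{(\infty)})$ when first $n\to\infty$ and then $t\to\infty$.
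\end{conj}

\appendix

\section{Frustrated kernels below condensation}

We prove Corollary \ref{coro:potts} by the planting argument of \cite{ACO}. Let $m$ be the number of edges. In the Erd\H{o}s--R\'enyi case we condition on $m=cn/2+o(n)$ and draw $m$ independent uniform pairs. In the regular case we use the configuration model. Both multigraphs are simple with probability bounded away from zero, so it suffices to bound expectations in these models.

Write $\psi$ as a constant minus a positive definite matrix $\widehat\psi$. For a probability vector $\alpha=p+\delta$, the identity $\psi p\equiv1$ gives $\alpha\psi\alpha=1-\delta\widehat\psi\delta\le1$. If $x$ has color frequencies $\alpha$, then for any symmetric non-negative kernel $\psi'$
\begin{equation}\label{eq:first}
\E\prod_{uv\in E}\psi'(x_u,x_v)\le n^{O(1)}(\alpha\psi'\alpha)^m\,.
\end{equation}
Indeed, the $2m$ colors at the ends of the edges are independent with law $\alpha$ in the first model. In the second they have this law conditioned on their frequencies being $\alpha$, an event of probability $n^{-O(1)}$.

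Take $\psi'=\psi+t$ with $t<1/q$. Then (\ref{eq:first}) gives $\E Z_t\le n^{O(1)}(1+t)^m$. With Markov's inequality and the assumption $Z=e^{o(n)}$, this proves stability.

Fix a colored ball and $\eps>0$. Call $(G,x)$ bad if the frequency of this ball differs by more than $\eps$ from its broadcast probability. We bound the contribution of bad pairs to $\E Z$, using small constants $\eps_1\ll\eps_2\ll\eps$.
\begin{itemize}
\item Configurations with $\|\alpha-p\|>\eps_1$ form an exponentially small fraction of all configurations. By (\ref{eq:first}), their contribution is exponentially small.
\item For the other configurations, the factor $\prod\psi$ tilts the independent pairs of colors to a law proportional to $\alpha(x)\psi(x,y)\alpha(y)$. So graphs whose edge color frequencies are not within $\eps_2$ of $\psi/q^2$ also give an exponentially small contribution.
\item Given $x$ and the number of edges between each pair of colors, the weight is constant, and the graph is a multi-type random graph or configuration model. In the remaining cases the expected frequency of the ball is within $\eps/2$ of its broadcast probability. By the bounded differences inequality, the pair is bad with exponentially small probability.
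\end{itemize}
Since $\E Z\le n^{O(1)}$, the total contribution of bad pairs is exponentially small. As $Z=e^{o(n)}$ with high probability, their Gibbs probability tends to zero.

The hypotheses of Theorem \ref{thm:count} thus amount to countably many statements, each holding with probability $1-o(1)$. A diagonal argument gives the required sets of graphs.
\qd

\end{document}
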